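\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{{\rm pr}}
\newcommand{\ov}{{\rm ov}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wF}{w^{\rm F}}
\newcommand{\wE}{w^{\rm E}}

\title{\bf Sharp limits of adaptive layer aggregation for sparse multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Weng and Feng cluster a multi-layer network using the leading eigenvectors of a convex combination of its layers. They choose the weights by an explicit formula or by maximizing an eigenvalue ratio, and show that both rules are optimal when the signal is weak and the degrees are at least of order $\log^4n$. We find the largest correlation with the communities that any weights can deliver, for layers of unrelated densities down to bounded degree. The common optimality of the two rules extends to degree $\log n/(\log 4-1)$ and no further. Below this level the formula can produce a trivial clustering although equal weights succeed, whereas the eigenratio attains the best threshold of all weights. For two communities with strong signals and logarithmic degrees, the ranking is reversed. There the formula is never worse than the eigenratio, and it always attains at least the fraction $0.7718\ldots$ of the optimal error exponent. This constant is sharp. For $K$ communities it becomes $(4+o(1))\log K/K$.
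\end{abstract}

\noindent{\it Keywords:} Community Detection; Convex Aggregation; Eigenvalue Ratio; Eigenvector Localization; Error Exponent; Sparse Random Matrices

\section{Introduction}

A multi-layer network records several kinds of relations among the same nodes. A simple way to find its communities is to add the adjacency matrices with suitable weights and apply spectral clustering to the sum. The weights matter because layers differ in both density and signal strength. This paper asks how much a good choice of weights can achieve when some layers are sparse, and how close the existing rules come.

For a single layer, the effect of sparsity on the spectrum has been studied in depth. The phase transition of spiked random matrices \citep{bgn} has been extended to sparse or inhomogeneous noise in regimes where the noise has no outlying eigenvalues of its own \citep{hly,bvh,dfw,ghlz}. At lower densities, nodes of high degree create such eigenvalues \citep{bbk19}. \citet{ty} and \citet{adk} located the extreme ones, and showed that they appear in the Erd\H{o}s--R\'enyi graph when the mean degree falls below $b_*\log n$, where
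\[
b_*=1/(\log 4-1)\approx 2.59 .
\]
Regularized and non-backtracking matrices avoid this obstruction \citep{llv,sm}. When the signal is strong, the unmodified adjacency matrix already attains the exact recovery threshold for two balanced communities \citep{afwz}.

For several layers, minimax rates were obtained by \citet{pc} and \citet{clm}; see \citet{ghl} for recent work on detection thresholds. The choice of weights was studied by \citet{hwf}. They derived the limiting spectral embedding for weak signals and degrees at least of order $\log^4n$, and proposed two methods. Iterative spectral clustering (ISC) estimates an explicit weight formula. Spectral clustering with maximal eigenratio (SCME) maximizes the ratio of the $K$th and $(K+1)$th eigenvalues. In their theory the two methods have the same target. In their simulations, which use logarithmic degrees, the methods respond differently to sparsity, and they left the explanation open.

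We answer this question for their balanced planted partition model. First, we describe the spectral embedding simultaneously for all weights, with no relation assumed among the layer densities. This gives an exact limit on every data-driven aggregation, and a new formula for the best weights. The eigenratio reaches the optimal threshold at every sparsity level, while the original formula can make $k$-means put almost all nodes in one cluster. Second, for strong signals we determine the worst-case efficiency of the original formula, and show that with two communities it dominates the eigenratio. The first group of results concerns spectral clustering of a convex aggregate. They are not information-theoretic lower bounds.

\section{Detecting communities in sparse multi-layer networks by convex aggregation}

\subsection{Definitions and problem statement}

The numbers $K\geq2$ of communities and $L\geq1$ of layers are fixed, and $n\to\infty$ along multiples of $K$.

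\begin{definition}[Balanced Multi-layer Planted Partition Model]
The nodes are divided into communities $C_1,\ldots,C_K$ of size $n/K$, and $c_i$ is the label of node $i$. The symmetric matrices $A^{(1)},\ldots,A^{(L)}$ have independent Bernoulli entries on and above the diagonal. The mean of $A^{(\ell)}_{ij}$ is $p_\ell$ if $c_i=c_j$ and $q_\ell$ otherwise, where $0\leq q_\ell\leq p_\ell\leq1/2$ may depend on $n$. We call this model the balanced MPPM.
\end{definition}

Put
\[
\delta_\ell=\frac nK(p_\ell-q_\ell),\qquad d_\ell=\frac nK\{p_\ell(1-p_\ell)+(K-1)q_\ell(1-q_\ell)\},\qquad \gamma_\ell=\frac{\delta_\ell}{d_\ell}.
\]
When $p_\ell\to0$, $d_\ell$ is asymptotic to the mean degree of the layer. We assume only that every $d_\ell\geq1$ and that some $\delta_\ell>0$.

Let $\W=\{w:w_\ell\geq0,\ \sum_\ell w_\ell=1\}$. The two-step procedure forms $A^w=\sum_\ell w_\ell A^{(\ell)}$, orders its eigenvalues as $|\lambda_1|\geq|\lambda_2|\geq\cdots$, and clusters the rows of the eigenvector matrix $U=(u_1,\ldots,u_K)$. By $k$-means we mean an exact minimizer of the $k$-means objective with $K$ clusters. The mis-clustering error is the fraction of wrong labels under the best permutation.

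Choose $\nu_1,\ldots,\nu_K\in\mathbb R^{K-1}$ with $\nu_k^T\nu_{k'}=1(k=k')-1/K$, and let $Z$ have rows $\sqrt{K/n}\,\nu_{c_i}^T$. Its columns are an orthonormal basis of the community contrasts. We measure the quality of the embedding by the overlap
\[
\ov(w)=\|U^TZ\|_F^2/(K-1)\in[0,1].
\]
The signal and the variance of the aggregate are
\[
s(w)=\sum_\ell w_\ell\delta_\ell,\qquad v(w)=\sum_\ell w_\ell^2d_\ell .
\]
The signal-to-noise ratio of \citet{hwf} is $\tau=Ks^2/v$. Their weight formula is its maximizer
\begin{equation}\label{formula}
\wF_\ell\propto\gamma_\ell,\qquad\text{at which}\quad s^2/v=\theta\equiv\sum_\ell\theta_\ell,\quad \theta_\ell=\delta_\ell^2/d_\ell .
\end{equation}
ISC starts by clustering each layer separately. It then alternates the two-step procedure with \eqref{formula}, estimating $p_\ell,q_\ell$ by the edge frequencies within and between the current clusters. SCME seeks a maximizer $\hat w$ of $|\lambda_K/\lambda_{K+1}|$ over $\W$. We study the global maximizer.

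\subsection{Asymptotic spectral embedding under balanced MPPM}

Sparse layers require a third quantity. Let $\varphi(x)=(1+x)\log(1+x)-x$ and define
\begin{equation}\label{hub}
h(w)=\max\Big\{\sum_\ell w_\ell^2d_\ell x_\ell:\ x_\ell\geq0,\ \sum_\ell d_\ell\varphi(x_\ell)\leq\log n\Big\},\qquad r(w)=\sqrt{\max\{v(w),h(w)\}}.
\end{equation}
For sparse layers, the constraint describes the degree profiles $d_\ell(1+x_\ell)$ that occur among $n$ nodes. Thus $h$ is the excess variance at the worst hub. The function $r$ is a norm on $\mathbb R^L$.

\begin{theorem}\label{thm:embed}
Fix $\epsilon>0$. Each statement below holds uniformly over all $w\in\W$ that satisfy its conditions, and hence also for data-dependent weights.
\begin{enumerate}
\item[(a)] With $\bar s=\max\{s,r\}$,
\[
|\lambda_K|=(1+o_p(1))(\bar s+v/\bar s),\qquad |\lambda_{K+1}|=(1+o_p(1))(r+v/r).
\]
\item[(b)] Always $\ov(w)\leq(1-v/s^2)_++o_p(1)$. If $s\leq(1-\epsilon)r$, then $\ov(w)=o_p(1)$.
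\item[(c)] If $s\geq(1+\epsilon)r$, then $\ov(w)=1-v/s^2+o_p(1)$. Moreover, there is an orthogonal matrix $\mathcal O$ such that, for each $k$, the empirical law of the rows of $\sqrt nU\mathcal O$ indexed by $C_k$ is within quadratic Wasserstein distance $o_p(1)$ of
\[
\mathcal N\left(\begin{pmatrix}1\\ \sqrt{K(1-v/s^2)}\,\nu_k\end{pmatrix},\ \frac v{s^2}\begin{pmatrix}0&0\\0&I_{K-1}\end{pmatrix}\right).
\]
\item[(d)] If $\epsilon\log n\leq d_\ell\leq\log^6n$ for all $\ell$ and $h\geq(1+\epsilon)\max\{v,s^2\}$, then $k$-means places $n-o_p(n)$ nodes in one cluster. Its mis-clustering error is $1-1/K+o_p(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The law in (c) is the one in Proposition 3 of \citet{hwf}, and its nearest-mean rule has the error given in their Theorem 1. Sparsity therefore costs nothing until $h$ exceeds $s^2$. At that point the overlap jumps from $1-v/s^2$ to zero.
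\end{remark}

\begin{remark}
For matrices with one sparsity level, the expression $r+v/r$ for the noise norm is due to \citet{ty} and \citet{adk}. In Theorem \ref{thm:embed} the hubs may come from a layer of bounded degree while the variance comes from a dense one. Our norm bound follows the strategy of \citet{adk}, which combines a non-backtracking estimate with the smallness of eigenvectors on high-degree nodes.
\end{remark}

\subsection{Optimal weights and the weight formula}

Theorem \ref{thm:embed} turns weight selection into a constrained problem. Define
\[
\Gamma=\max_{w\in\W}\frac{s^2}{r^2},\qquad\text{and, if }\Gamma>1,\qquad \theta^\circ=\max\Big\{\frac{s^2}v:\ w\in\W,\ h\leq s^2\Big\}.
\]
Both are convex programs under the normalization $s=1$.

\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(a)] If $\limsup\Gamma<1$, then $\sup_{w\in\W}\ov(w)=o_p(1)$.
\item[(b)] If $\liminf\Gamma>1$, then $\sup_{w\in\W}\ov(w)=1-1/\theta^\circ+o_p(1)$, and some deterministic sequence of weights attains this value.
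\item[(c)] If $\Gamma>1$, the maximizer $w^\circ$ defining $\theta^\circ$ is unique. For some $\kappa\geq0$ it solves
\begin{equation}\label{shrink}
w_\ell\big\{1+\kappa\,(e^{t_ww_\ell^2}-1)\big\}\propto\gamma_\ell,\qquad \ell=1,\ldots,L,
\end{equation}
where $t_w>0$ is determined by $\sum_\ell d_\ell\varphi(e^{t_ww_\ell^2}-1)=\log n$. It equals $\wF$ if and only if $h(\wF)\leq s(\wF)^2$.
\end{enumerate}
\end{theorem}

Equation \eqref{shrink} keeps the order of the weights in \eqref{formula} but compresses the large ones. When the constraint is active, the weights in (b) approach $w^\circ$ from the side $h<s^2$. The next result gives the exact density at which \eqref{formula} stops being safe.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] If $v(w)\geq b_*\log n\cdot\max_\ell w_\ell^2$, then $h(w)\leq v(w)$. In particular, if all $d_\ell\geq b_*\log n$, then $\Gamma=\theta$, and $w^\circ=\wF$ whenever $\theta>1$.
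\item[(b)] For every $b\in(0,b_*)$ there is a two-layer model with $d_1,d_2\geq b\log n$ and $\liminf\Gamma>1$ in which the mis-clustering error of $k$-means with weight $\wF$ converges in probability to $1-1/K$.
\end{enumerate}
\end{proposition}

\subsection{The maximal eigenratio}

By Theorem \ref{thm:embed}(a), the eigenratio is uniformly asymptotic to
\[
G(w)=\frac{\bar s+v/\bar s}{r+v/r}.
\]
Unlike \eqref{formula}, it responds to hubs.

\begin{theorem}\label{thm:ratio}
\begin{enumerate}
\item[(a)] If $\liminf\Gamma>1$, there is $\epsilon>0$ such that $s(\hat w)\geq(1+\epsilon)r(\hat w)$ with probability tending to one. Thus Theorem \ref{thm:embed}(c) applies to $\hat w$, and its overlap stays away from zero.
\item[(b)] If $\Gamma>1$, then $G$ has a unique maximizer $\wE$ in $\W$. It solves \eqref{shrink} with
\[
\kappa=\frac{(h-v)_+\,(s^2+v)}{2h\,(s^2-h)}.
\]
It equals $\wF$ if and only if $h(\wF)\leq v(\wF)$ or all nonzero $\gamma_\ell$ are equal.
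\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\Gamma>1$ and that the nonzero $\gamma_\ell$ are not all equal. Evaluating $s,v,h$ at $\wF$ gives three phases. If $h\leq v$, both rules are optimal. If $v<h<s^2$, the formula is optimal and $\wE$ has a strictly smaller signal-to-noise ratio. If $h>s^2$, the formula fails and the eigenratio still succeeds.
\end{remark}

\subsection{Weight formula versus eigenratio under strong signals}\label{sec:strong}

We turn to the scaling used in the simulation study of \citet{hwf}:
\[
p_\ell=\bar p_\ell\frac{\log n}n,\qquad q_\ell=\bar q_\ell\frac{\log n}n,\qquad \bar p_\ell>\bar q_\ell>0\ \text{ fixed}.
\]
Now every weight has overlap tending to one, and weights must be compared by their error exponents. In this subsection $\wF$ denotes the limit of \eqref{formula}. Define
\begin{equation}\label{exponent}
I(w)=\frac1K\max_{t\geq0}\sum_\ell\big\{\bar p_\ell(1-e^{-tw_\ell})+\bar q_\ell(1-e^{tw_\ell})\big\},\qquad I^*=\frac1K\sum_\ell(\sqrt{\bar p_\ell}-\sqrt{\bar q_\ell})^2 .
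\end{equation}
The number $I^*$ is the minimax exponent \citep{pc}. It is the maximum of $I$, attained at $w_\ell\propto\log(\bar p_\ell/\bar q_\ell)$. Such likelihood weights are familiar; see \citet{clm} and, for spectral methods, \citet{dgms}. Let $\alpha_K$ be the infimum of $I(\wF)/I^*$ over all $L$ and all $\bar p_\ell>\bar q_\ell>0$.

\begin{theorem}\label{thm:strong}
Consider the two-step procedure with $k$-means under the above scaling.
\begin{enumerate}
\item[(a)] Suppose the weights, possibly data-dependent, converge in probability to $w$. If $I(w)<1$, the mis-clustering error is $n^{-I(w)+o_p(1)}$. If $I(w)>1$, it is zero with probability tending to one.
\item[(b)] The weight returned by ISC converges in probability to $\wF$. With $t_0$ the root of $(t-1)^2=e^{-t}$ in $(1,2)$,
\[
\alpha_2=1-e^{-t_0}=0.7718\ldots,\qquad\quad \alpha_K=(4+o(1))\frac{\log K}K\quad\text{as }K\to\infty .
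\]
Both statements remain true if the infimum is restricted to $L=2$.
\item[(c)] The maximizer $\hat w$ of the eigenratio converges in probability to a deterministic limit, again denoted by $\wE$. If $K=2$, then $I(\wE)\leq I(\wF)$. The inequality is strict exactly when $\lim h(\wF)/v(\wF)>1$ and the ratios $\bar p_\ell/\bar q_\ell$ are not all equal.
\end{enumerate}
\end{theorem}

\begin{remark}
Multiplying all edge probabilities by a constant multiplies $I$ and $I^*$ by that constant. With two communities, ISC therefore needs at most $29.6\%$ more edges for exact recovery than an optimal method, whatever the number of layers. With $K$ communities the worst-case factor is asymptotic to $K/(4\log K)$.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{enumerate}
\item \emph{One sparse and one denser layer.} Take $d_1=b\log n$ and $d_2=\log^2n$, with fixed $\theta_1,\theta_2>0$. Put $\beta=\varphi^{-1}(1/b)$ and $y_\ell=w_\ell\sqrt{d_\ell}$. The constraint in \eqref{hub} forces $x_1\leq\beta$ and $x_2=o(1)$, and it allows $x=(\beta,0)$. Hence
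\[
s=\sqrt{\theta_1}\,y_1+\sqrt{\theta_2}\,y_2,\qquad v=y_1^2+y_2^2,\qquad h=\beta y_1^2+o(v).
\]
Formula \eqref{formula} corresponds to $y_\ell=\sqrt{\theta_\ell}$, where $s=v=\theta$. By Theorem \ref{thm:embed}(d), it yields a trivial clustering whenever $\theta>1$ and $\beta\theta_1>\theta^2$.

\item \emph{Proof of Proposition \ref{prop:sharp}(b).} If $b<b_*$, then $\beta>1$. Take $\theta_1=\beta-3\eta$ and $\theta_2=\eta$ with $\eta>0$ small. Then $\theta>1$ and $\beta\theta_1-\theta^2=\eta(\beta-4\eta)>0$, so the formula fails. At $y=(1,\sqrt{\beta-1})$ we have $r\to\sqrt\beta$ and $s=\sqrt{\beta-3\eta}+\sqrt{\eta(\beta-1)}>\sqrt\beta$. Thus $\liminf\Gamma>1$.

\item \emph{Equal weights can be far better than the formula.} Take $\theta_1=\theta_2=T>1$ and $\beta>4T$. The formula fails. Equal weights have $y_1/y_2\to0$, so their overlap tends to $1-1/T$, which can be arbitrarily close to one. For $T=2$ and $\beta=18$, the optimum with $s=1$ tends to $y=(1,2)/\sqrt{18}$. Table \ref{tab} lists the overlaps.
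\end{enumerate}

\begin{table}[h]
\centering
\caption{Limiting overlaps for $\theta_1=\theta_2=2$ and $\beta=18$.}\label{tab}
\begin{tabular}{cccc}
Formula (dense prediction) & Formula (actual) & Equal weights & Best weights\\ \hline
$3/4$ & $0$ & $1/2$ & $13/18$
\end{tabular}
\end{table}

\section{Conclusions and Discussions}

Sparsity moves the best weights away from \eqref{formula} in two ways. With weak signals, large weights may have to be compressed to keep hub eigenvectors out of the embedding. With strong signals and two communities, large weights should be stretched, from $\gamma_\ell$ to $\operatorname{artanh}\gamma_\ell$. The eigenratio can only compress. This is why it wins in the first case and loses in the second. Several questions remain.
\begin{itemize}
\item Under weak signals we analyzed the target \eqref{formula} of ISC, not its iterates. We also did not analyze the gradient method that SCME uses to search for $\hat w$.
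\item The error terms in our proofs vanish slowly. The sharp transitions may be considerably smoothed at practical sample sizes.
\item The largest differences between ISC and SCME in the simulations of \citet{hwf} occur under general multi-layer block models, which our theory does not cover.
\end{itemize}

\section{Appendix}

\subsection{Organization}

Section \ref{sec:prelim} collects notation and two cited estimates. Section \ref{sec:pf1} proves Theorem \ref{thm:embed} from three lemmas, which are proved in Section \ref{sec:lemmas}. Section \ref{sec:pf2} proves Theorem \ref{thm:opt}, Proposition \ref{prop:sharp}(a) and Theorem \ref{thm:ratio}. Section \ref{sec:pf4} proves Theorem \ref{thm:strong}.

\subsection{Notations and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the standard basis, and $P_S$ for the projection onto the coordinates in $S$. The abbreviation w.h.p.\ means with probability tending to one. Positive constants $c,C$ may change from line to line. Let $u_*=n^{-1/2}(1,\ldots,1)^T$, $V=(u_*,Z)$ and $H=H^w=\sum_\ell w_\ell(A^{(\ell)}-EA^{(\ell)})$. Then
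\[
A\equiv A^w=H+V\Theta V^T,\qquad \Theta={\rm diag}(\mu,s,\ldots,s),\qquad \mu=s+n\sum_\ell w_\ell q_\ell .
\]
With $w_{\max}=\max_\ell w_\ell$, we have $\sum_jEH_{ij}^2=v\leq\mu w_{\max}$, $EH_{ij}^2\leq Kv/n$ and $|H_{ij}|\leq Lw_{\max}$.

For $w\neq0$, Lagrange's condition shows that \eqref{hub} has the unique maximizer $x_\ell=e^{t_ww_\ell^2}-1$. Hence the convex function $h$ is differentiable, and with $\psi(y)=e^y-1-y$,
\begin{equation}\label{dual}
\frac{\partial h}{\partial w_\ell}=2w_\ell d_\ell x_\ell,\qquad t_wh(w)=\log n+\sum_\ell d_\ell\psi(t_ww_\ell^2).
\end{equation}
Since $d\varphi(x/d)\leq\varphi(x)$ for $d\geq1$, we have $h\geq w_{\max}^2\varphi^{-1}(\log n)$. Therefore
\[
w_{\max}\to0\quad\text{uniformly on}\quad \W_1=\{w\geq0:r(w)=1\}.
\]

Let $\sigma_v$ be the centered semicircle law of variance $v$, a point mass if $v=0$, and put $\sigma_v(f)=\int f\,d\sigma_v$. For $z\notin[-2\sqrt v,2\sqrt v]$, let $\rho=\rho(z)$ be the solution of $z=\rho+v/\rho$ with $|\rho|>\sqrt v$. Then
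\begin{equation}\label{stieltjes}
\int\frac{d\sigma_v(x)}{z-x}=\frac1\rho,\qquad \int\frac{d\sigma_v(x)}{(z-x)^2}=\frac1{\rho^2-v}.
\end{equation}

In the next two facts, $Y$ is real symmetric with independent centered entries on and above the diagonal, and $EY_{ij}^2\leq C/n$.

\medskip\noindent\emph{Fact A} \citep[Theorem 2.5 and Lemma 4.1]{bbk}. Fix $0<\rho<\rho'$. Suppose that $\max_i\sum_jEY_{ij}^2\leq\rho^2$ and that the entries are bounded by a deterministic $o(1)$. Then w.h.p.\ the non-backtracking matrix of $Y$ has spectral radius below $\rho'$, and consequently
\[
{\rm diag}\Big(1+\sum_k\frac{Y_{ik}^2}{\lambda^2-Y_{ik}^2}\Big)-\Big(\frac{\lambda Y_{ij}}{\lambda^2-Y_{ij}^2}\Big)_{ij}
\]
is nonsingular for all real $|\lambda|\geq\rho'$.

This matrix tends to the identity as $|\lambda|\to\infty$, so it is positive definite at $\lambda=\pm\rho'$. If also $\max_i\sum_jY_{ij}^2\leq C$, replacing the denominators by $\lambda^2$ changes it by $o(1)$ in norm. Thus, uniformly over unit vectors $u$,
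\begin{equation}\label{ihara}
|u^TYu|\leq\rho'+\frac1{\rho'}\sum_iu_i^2\sum_jY_{ij}^2+o(1).
\end{equation}

\noindent\emph{Fact B.} If $|Y_{ij}|\leq C\log^{-3}n$, then uniformly over deterministic symmetric $X$, w.h.p.
\[
\|X+Y\|\leq\max_{\pm}\ \inf_{R\succ0}\lambda_{\max}\big(R^{-1}\pm X+E[YRY]\big)+o(1).
\]
This is the sharp matrix concentration theorem of \citet[Section 2.3.2]{bvh}, whose error term is here $O(\log^{-1/3}n)$, combined with the formula of \citet{lehner} for the norm of the free model; see also \citet{bbvh}.

\subsection{Proof of Theorem \ref{thm:embed}}\label{sec:pf1}

All assertions are invariant under rescaling $w$, so let $w$ range over $\W_1$. Then $v\leq1$.

\emph{Uniformity.} Lemmas \ref{lem:norm}--\ref{lem:sparse} below concern deterministic weights. Let $r_\ell$ be the value of $r$ at the $\ell$th coordinate vector. Lemma \ref{lem:norm} for single layers shows that w.h.p.
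\[
\|H^w-H^{w'}\|\leq3\sum_\ell r_\ell|w_\ell-w'_\ell|\qquad\text{for all }w,w'.
\]
The same sum bounds $|v(w)^{1/2}-v(w')^{1/2}|$. Since $r_\ell w_\ell\leq1$ on $\W_1$, every subset of $\W_1$ has nets of any fixed mesh, in this metric, of size bounded in $n$. Hence Lemma \ref{lem:norm}, and Lemma \ref{lem:moment}(i) for the columns of $V$, hold uniformly on $\W_1$. The entry variances of $H$ differ by at most $Ksw_{\max}/n$, so Lemma \ref{lem:moment}(ii) holds uniformly on $\W_1\cap\{s\leq C\}$.

By the subsequence criterion for convergence in probability, we may assume that these uniform statements hold almost surely; countably many polynomials suffice. Fix a realization and an arbitrary sequence of weights. Passing to a further subsequence, assume that $v,s,\mu$ converge in $[0,\infty]$, and use the same letters for the limits. Polynomial approximation and \eqref{stieltjes} give, for $z\notin[-1-v,1+v]$,
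\begin{equation}\label{iso}
V^T(z-H)^{-1}V\to\rho(z)^{-1}I_K,\qquad V^T(z-H)^{-2}V\to(\rho(z)^2-v)^{-1}I_K .
\end{equation}

\emph{Part (a).} The matrix $A-H$ is positive semidefinite of rank at most $K$. By interlacing and Lemma \ref{lem:norm}, the $(K+1)$th largest eigenvalue of $A$ tends to $1+v$, and the smallest is at least $-1-v-o(1)$. For $z>1+v$, the number of eigenvalues of $A$ above $z$ is the number of eigenvalues above one of
\begin{equation}\label{count}
\Theta^{1/2}V^T(z-H)^{-1}V\Theta^{1/2}.
\end{equation}
By \eqref{iso}, this matrix lies between $(1\pm o(1))\Theta/\rho(z)$. Hence the $K$th largest eigenvalue tends to $\bar s+v/\bar s$ if $s$ is finite. If $s\to\infty$, it is $s+O(1)$ by Weyl's inequality. The bound on the smallest eigenvalue shows that ordering by magnitude gives the same asymptotics.

\emph{Part (c).} Let $Q=I-UU^T$, so that $\|QA\|\to1+v$. If $s\to\infty$, then $QV\Theta=QAV-QHV$ is bounded. So $QV\to0$, and the claim follows.

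Now let $1<s<\infty$. We have $(\mu-A)Qu_*=-QHu_*$ and $\|Hu_*\|^2\to v$. This gives $\mu\|Qu_*\|=O(1)$. It also gives $Qu_*\to0$, because either $\mu\to\infty$, or else $v\leq\mu w_{\max}\to0$ and $\mu\geq s>1$.

Put $z=s+v/s$, $R=(z-H)^{-1}$ and $\tilde Z=\sqrt{s^2-v}\,RZ$. By \eqref{iso},
\[
Q(A-z)RZ=QZ(sZ^TRZ-I)+\mu Qu_*\,u_*^TRZ\to0 .
\]
Since $z>1+v$, it follows that $Q\tilde Z\to0$. The columns of $(u_*,\tilde Z)$ are asymptotically orthonormal by \eqref{iso}. Hence $\|U\mathcal O-(u_*,\tilde Z)\|_F\to0$ for some orthogonal $\mathcal O$. Under $\sigma_v$, the function $\sqrt{s^2-v}/(z-x)$ has mean $\sqrt{1-v/s^2}$ and variance $v/s^2$. Approximating it by polynomials and applying Lemma \ref{lem:moment} gives both assertions.

\emph{Part (b).} By (c), only limits $s\leq1$ remain. For nonreal $z$,
\[
V^T(z-A)^{-1}V=\big[\{V^T(z-H)^{-1}V\}^{-1}-\Theta\big]^{-1}=(\rho(z)I-\Theta)^{-1}+o(1).
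\]
The error is uniform in $\mu$, because $\|(\rho I-\Theta)^{-1}\|\leq1/|{\rm Im}\,\rho|$. So the spectral measure of $A$ at each column of $Z$ converges weakly to a law with Stieltjes transform $1/(\rho(z)-s)$.

For real $|z|>1+v$ we have $|\rho(z)|>1$. The transform is real and analytic there, so the law has no mass there. It has no atom at $-1-v$. Since $z-1-v=(\rho-1)(1-v/\rho)$, its atom at $1+v$ has mass $0$ if $s<1$ and $1-v$ if $s=1$. All columns of $U$ have eigenvalues of magnitude at least $1+v-o(1)$. The portmanteau theorem proves (b).

\emph{Part (d).} Here $h=1$ and $v,s^2\leq1/(1+\epsilon)$. The lower bound on the degrees gives $x_\ell\leq C$ in \eqref{hub}, so $v\geq c$. It also gives $w_{\max}\leq C/\sqrt{\log n}$, so $\mu\geq c\sqrt{\log n}$. By the Davis--Kahan theorem, with a suitable sign,
\begin{equation}\label{perron}
\|u_1-u_*\|^2\leq C/\log n .
\end{equation}
The proof of (a) shows that $|\lambda_j|\to1+v$ for $2\leq j\leq K$.

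We first localize $u_2,\ldots,u_K$. Fix $\eta\in(0,1/4)$. Apply Lemma \ref{lem:sparse}, with its parameter $\rho<1$ close to one, at the points of a fine net. Since $1+v-\rho-v/\rho\geq(1-\rho)^2$, we may assume that there is a set $S$ with $|S|\leq n^\eta$ whose complement $T$ satisfies $\|H_{TT}\|\leq1+v-c$. We may also assume that the union of the layers has maximum degree at most $\log^7n$.

For fixed $k$, the entries of $H^kV$ are then at most $n^{-1/2+o(1)}$, so $P_SH^kV\to0$. By induction, $(P_THP_T)^kP_TV-H^kV\to0$. Thus \eqref{iso} and the count \eqref{count} also apply to $A_{TT}$, at real points slightly below $1+v$. As $s<1$, there is $z_0<1+v$ such that $A_{TT}$ has exactly one eigenvalue $\lambda_*$ outside $[-z_0,z_0]$, and $\lambda_*\to\infty$.

For $2\leq j\leq K$ put
\[
f(x)=\Big(\frac x{\lambda_j}\Big)^k\frac{\lambda_*-x}{\lambda_*-\lambda_j},\qquad k=\lceil C\log\log n\rceil .
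\]
Then $f(A)u_j=u_j$, and $\|f(A_{TT})\|\leq1/\log n$ if $C$ is large. Let $B$ be the set of nodes within graph distance $k+1$ of $S$. Outside $B$, the vector $f(A)u_j$ agrees with $f(A_{TT})(u_j)_T$. Therefore
\begin{equation}\label{local}
|B|\leq n^{2\eta},\qquad \|u_j-P_Bu_j\|\leq1/\log n\qquad(2\leq j\leq K).
\end{equation}

The $k$-means cost of a partition is $\|(I-F)U\|_F^2$, where $F$ projects onto the vectors that are constant on clusters. Suppose an optimal partition has two clusters of size at least $an$, with $a>0$ fixed. Merging them raises the cost by $\|U^T\chi\|^2$, where $\chi$ is a unit vector with $\chi^Tu_*=0$ and $\|\chi\|_\infty\leq(an)^{-1/2}$. By \eqref{perron} and \eqref{local}, the increase is eventually at most $C_0/\log n$, with $C_0$ independent of $\eta$.

The new projection $F'$ has rank at most $K-1$, so $\|(I-F')U\|_F^2\geq1$. The first column contributes $o(1)$. Hence $y=(I-F')u_j$ satisfies $\|y\|^2\geq1/K$ for some $j\geq2$. Moreover, $\|y\|^2=y^Tu_j\leq\|P_By\|+1/\log n$. So some subset of $B$ lies in one cluster, has entries $y_i$ of one sign, and has $\sum y_i^2\geq c_0$, where $c_0$ depends only on $K$.

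Order the magnitudes of these entries as $y_{(1)}\geq y_{(2)}\geq\cdots$. Comparison with the harmonic series gives an $m$ with $my_{(m)}^2\geq c_0/(1+2\eta\log n)$. Make the first $m$ nodes a new cluster. Their indicator lies in the range of the refined projection, so the cost falls by at least $my_{(m)}^2$. For small $\eta$ this exceeds $C_0/\log n$, contradicting optimality. The second largest cluster therefore has size $o(n)$. \qed

\subsection{Spectrum of the aggregated noise}\label{sec:lemmas}

Here $w\in\W_1$ is an arbitrary deterministic sequence. Call a layer \emph{sparse} if $d_\ell\leq\log^6n$. Let $M$ be the weighted sum of the sparse layers, $X=M-EM$ and $Y=H-X$. With sums over the sparse layers, put
\[
v_1=\sum w_\ell^2d_\ell,\qquad D_i=\sum w_\ell^2\deg_\ell(i),
\]
where $\deg_\ell(i)$ is the degree of $i$ in layer $\ell$, ignoring loops.

\begin{lemma}\label{lem:norm}
We have $\|H\|\leq1+v+o_p(1)$. For each fixed $j$, the $j$th largest eigenvalue of $H$ is at least $1+v-o_p(1)$.
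\end{lemma}

\begin{proof}
We may assume that $v$ and $v_1$ converge.

\emph{Upper bound.} Fix $\rho>1$ and put $z=\rho+v_1/\rho$. Lemma \ref{lem:sparse} gives $\|X\|\leq1+v_1+o_p(1)$. So w.h.p.\ $R=(z\mp X)^{-1}$ is positive definite with bounded norm. By Lemma \ref{lem:moment}(i) and polynomial approximation, $n^{-1}\sum_k|R_{kk}-1/\rho|=o_p(1)$.

Condition on $X$. The diagonal entries of $E[YRY]$ are $\sum_kEY_{ik}^2R_{kk}=(v-v_1)/\rho+o_p(1)$, uniformly in $i$. The off-diagonal entries $EY_{ik}^2R_{ki}$ have Frobenius norm $O(n^{-1/2})$. A layer that is not sparse has $w_\ell\leq d_\ell^{-1/2}\leq\log^{-3}n$. Fact B now gives
\[
\|H\|\leq z+(v-v_1)/\rho+o_p(1)=\rho+v/\rho+o_p(1).
\]
Let $\rho\downarrow1$.

\emph{Lower bound.} If $v\to1$, the claim follows from the semicircle law, which is implied by Lemma \ref{lem:moment}(i). Otherwise $h=1$. Fix $\rho$ with $\lim v<\rho^2<1$, and let $x$ be the maximizer in \eqref{hub}. Layers that are not sparse have $x_\ell\to0$ and contribute $o(1)$ to $h$.

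Fix a set $J$ of $\lceil n^{(1+\rho^2)/2}\rceil$ nodes, and put $T=J^c$ and $k_\ell=\lceil d_\ell(1+\rho^2x_\ell)\rceil$. For sparse layers, $k_\ell$ is polylogarithmic and the edge probabilities are at most $n^{-1+o(1)}$. By the Poisson approximation and Stirling's formula, a node of $J$ has exactly $k_\ell$ neighbors in $T$ in every sparse layer $\ell$ with probability at least
\[
\exp\Big\{-\sum_\ell d_\ell\varphi(\rho^2x_\ell)-O(\log\log n)\Big\}\geq n^{-\rho^2-o(1)} .
\]
The last step uses convexity of $\varphi$. These events are independent over $J$, so w.h.p.\ at least $j$ of them occur.

For the first $j$ such nodes $a$, let $\xi_a=(H_{ia})_{i\in T}$. These vectors are independent of $H_{TT}$, and
\[
\xi_a^T\xi_b=(v+\rho^2)1(a=b)+o_p(1).
\]
Indeed, the sparse parts contribute $(v_1+\rho^2)1(a=b)+o_p(1)$, since the numbers of double edges at a node and of common neighbors are bounded by property (L1) in the proof of Lemma \ref{lem:sparse}. The columns of $Y$ are independent of the selection. By Chebyshev's inequality they have squared length $v-v_1+o_p(1)$, and all remaining inner products are $o_p(1)$.

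Put $z=\rho+v/\rho$. Let $f$ be continuous and equal to $t\mapsto1/(z-t)$ near $[-2\sqrt v,2\sqrt v]$. Since $\|H_{TT}\|$ is bounded w.h.p., Lemma \ref{lem:moment}(i) extends to continuous functions. The vectors $y_a=e_a+f(H_{TT})\xi_a$ have Gram matrix at least $I_j$, and
\[
y_a^T(H-z)y_b=1(a=b)\{-z+(v+\rho^2)(2/\rho-1/\rho)\}+o_p(1)=o_p(1).
\]
By the min--max principle, $H$ has $j$ eigenvalues above $z-o_p(1)$. Let $\rho\uparrow1$.
\end{proof}

The next lemma is a standard application of the moment method; compare the polynomial isotropic laws of \citet{ghlz}.

\begin{lemma}\label{lem:moment}
Let $W$ be symmetric of dimension $(1+o(1))n$, with independent centered entries on and above the diagonal. Suppose that, uniformly in the indices, $nEW_{ij}^2\leq C$, $\sum_jEW_{ij}^2=v+o(1)$, and $nE|W_{ij}|^m\to0$ for each $m\geq3$. Let $f$ be a polynomial.
\begin{enumerate}
\item[(i)] Uniformly over deterministic unit vectors $x,x'$, we have $x^Tf(W)x'-\sigma_v(f)x^Tx'\to0$ in $L^2$.
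\item[(ii)] Suppose also that the dimension is $n$ and $nEW_{ij}^2=v+o(1)$ uniformly in $i\neq j$. Then the empirical law of the rows of $\sqrt nf(W)Z$ in $C_k$ is within quadratic Wasserstein distance $o_p(1)$ of $\mathcal N(\sigma_v(f)\sqrt K\nu_k,\ \omega I_{K-1})$, where $\omega=\sigma_v(f^2)-\sigma_v(f)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand powers of $W$ into walks. A family of walks has zero expectation unless every edge is used at least twice. Each distinct edge then contributes $O(1/n)$, or $o(1/n)$ if it is used more than twice. So families with a connected union and $m$ prescribed distinct nodes contribute $O(n^{1-m})$ in total. Apart from trees with each edge used exactly twice, they contribute $o(n^{1-m})$.

A walk on a tree between distinct nodes uses some edge an odd number of times. Hence $E(W^k)_{ab}=o(1/n)$ for $a\neq b$. Counting doubled trees gives $E(W^k)_{aa}=\int t^kd\sigma_v+o(1)$. Thus $EW^k$ is within $o(1)$ in norm of this multiple of the identity.

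The covariance of $(W^k)_{ab}$ and $(W^k)_{a'b'}$ involves only pairs of walks that share an edge. It is therefore $O(n^{1-m})$, with $m=|\{a,b,a',b'\}|$. For $m=1$ it is $o(1)$, because two closed walks on a tree use a shared edge at least four times. The sum of $|x_ax_bx_{a'}x_{b'}|$ over quadruples with $m=1,2,3,4$ is $O(1),O(n^{1/2}),O(n),O(n^2)$, respectively. So ${\rm var}(x^TW^kx)\to0$. Polarization proves (i).

(ii) Assume that $v$ converges. The entries of $\sqrt nZ$ are bounded. A mixed moment of rows $i\neq j$ of $\sqrt nf(W)Z$ is a sum over families of walks starting at $i$ or $j$. The number of other nodes visited is at most the number of distinct edges. Hence the moment is bounded, and up to $o(1)$ only loop-free families that use each edge exactly twice contribute. We may therefore compute its limit with $W$ a Gaussian orthogonal ensemble of off-diagonal variance $v/n$.

For that ensemble, write $f(W)Z=ZZ^Tf(W)Z+N$. By (i), $Z^Tf(W)Z\to\sigma_v(f)I$ and $N^TN\to\omega I$ in probability. The law of $N$ is invariant under rotations that fix the columns of $Z$. So two rows of $\sqrt nN$ converge to independent $\mathcal N(0,\omega I)$ vectors. All moments are bounded, so they converge too. For the original matrix, each empirical moment over $C_k$ therefore converges in $L^2$ to the Gaussian moment. This implies (ii).
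\end{proof}

\begin{lemma}\label{lem:sparse}
Fix $\rho>0$ with $\rho^2\geq v_1$ for all $n$, and put $T=\{i:D_i\leq v_1+\rho^2\}$. Then
\[
\|X_{TT}\|\leq\rho+v_1/\rho+o_p(1).
\]
If $\rho>1$, then w.h.p.\ $T$ contains all nodes. If $0<\eta<\rho^2\leq1$, then w.h.p.\ $|T^c|\leq n^{1-\eta^2}$.
\end{lemma}

\begin{proof}
Removing the diagonal changes $X$ by $O(w_{\max})=o(1)$, so we discard loops.

\emph{Degrees.} Put $t=t_w$ and $\Psi=\sum_\ell d_\ell\psi(tw_\ell^2)$. By \eqref{dual} and $h\leq1$, we have $t-\Psi\geq\log n$. Sparse layers have mean degree $(1+o(1))d_\ell$, and $\psi(\eta y)\leq\eta^2\psi(y)$ for $0<\eta\leq1$ and $y\geq0$. For fixed $a>\eta$, Chernoff's bound at $\eta t$ gives
\begin{equation}\label{tail}
\pr(D_i>v_1+a)\leq e^{-\eta t(a-o(1))+(1+o(1))\eta^2\Psi}\leq e^{-(1+c)\eta^2(t-\Psi)}=o(n^{-\eta^2}).
\end{equation}
This proves the assertions about $T$. It also shows that $\max_iD_i\leq3$ w.h.p.

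\emph{Neighborhoods.} Fix $\epsilon>0$ and an integer $k\geq1$, and let $S=\{i:D_i>v_1+\epsilon\}$. By \eqref{tail}, $|S|\leq n^{1-c}$ w.h.p. The union of the sparse layers is a multigraph. W.h.p.\ its maximum degree is at most $\log^7n$, and every ball of radius $2k$ has the following properties.
\begin{enumerate}
\item[(L1)] It contains at most one cycle, where a double edge counts as a cycle.
\item[(L2)] It contains fewer than $m$ nodes of $S$, for a constant $m=m(\epsilon)$.
\end{enumerate}
For (L1), the expected number of connected subgraphs of bounded size with more edges than nodes is at most $n^{-1+o(1)}$. If (L2) fails, some tree of bounded size contains $m$ nodes of $S$. The expected number of trees of that size with $m$ marked nodes is at most $n^{1+o(1)}$. At each marked node, the edges leaving the node set of the tree must contribute more than $v_1+\epsilon/2$ to $D_i$. These $m$ events are independent of each other and of the tree edges. By \eqref{tail} their joint probability is at most $n^{-cm}$, which proves (L2) for large $m$.

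\emph{Walks from high-degree nodes.} Restrict $M$, $X$, $S$ and the graph to $T$, keeping the notation, and put $\Lambda=\rho+(v_1+\epsilon)/\rho$. Consider the ball of radius $2k$ about $i\in S$. Delete at most one edge to obtain a tree rooted at $i$. Then delete the edge joining each other node of $S$ to its parent. The matrix of the ball changes by at most $mw_{\max}=o(1)$ in norm.

In the resulting forest, the squared edge weights sum to at most $v_1+\rho^2$ at each root and at most $v_1+\epsilon$ elsewhere. For a parent $a$ and its child $b$,
\[
2M_{ab}|u_au_b|\leq M_{ab}^2u_a^2/\rho+\rho u_b^2 .
\]
Summing over the edges shows that the forest has norm at most $\Lambda$. It follows that $(M^{2k})_{ii}\leq\Lambda^{2k}+o(1)$, and that $(M^{2k})_{ij}=o(1)$ for $j\in S\setminus\{i\}$. Fewer than $m$ of the latter entries are nonzero. Hence $\|M^kP_S\|\leq\Lambda^k+o(1)$.

For $j\leq k$, the range of $M^jP_S$ is supported on at most $n^{1-c+o(1)}$ nodes. The entries of $M-X$ are at most $n^{-1+o(1)}$, and $\|M\|,\|X\|\leq n^{o(1)}$. Thus $\|(M-X)M^jP_S\|\leq n^{-c/2+o(1)}$, and a telescoping sum gives
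\begin{equation}\label{hubwalk}
\|X^kP_S\|\leq\Lambda^k+o(1).
\end{equation}

\emph{Conclusion.} Let $u$ be a unit eigenvector of the restricted matrix, with eigenvalue $\lambda$, and extend it by zero. For the unrestricted matrix, (L1) gives $\sum_jX_{ij}^2=D_i+o(1)$ uniformly in $i$. Apply \eqref{ihara} to that matrix with $\rho'=\rho+\epsilon$. Together with \eqref{hubwalk}, this yields
\[
|\lambda|\leq\Lambda+\epsilon+\rho\|P_Su\|^2+o(1),\qquad |\lambda|^k\|P_Su\|\leq\Lambda^k+o(1).
\]
Choose $k$ so that $\rho\{\Lambda/(\Lambda+2\epsilon)\}^{2k}<\epsilon/2$. Then the two inequalities exclude $|\lambda|\geq\Lambda+2\epsilon$. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:opt}, Proposition \ref{prop:sharp}(a) and Theorem \ref{thm:ratio}}\label{sec:pf2}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Part (a) follows from Theorem \ref{thm:embed}(b), which also disposes of weights with $s=0$. Rescale all other weights to $s=1$.

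For (b), choose $\tilde w$ with $r(\tilde w)\leq1-c$ and fix $\eta\in(0,1)$. Weights with $r(w)>1+c\eta$ have vanishing overlap. For any other weight, $w'=(1-\eta)w+\eta\tilde w$ has $r(w')\leq1$. Hence
\[
(\theta^\circ)^{-1/2}\leq v(w')^{1/2}\leq v(w)^{1/2}+\eta,
\]
and Theorem \ref{thm:embed}(b) gives the upper bound. Conversely, $v(w^\circ)\leq v(\tilde w)<1$, so $r(w^\circ)\leq1$. The weight $(1-\eta)w^\circ+\eta\tilde w$ then has $r\leq1-c\eta$ and $v^{1/2}\leq(\theta^\circ)^{-1/2}+\eta$. Apply Theorem \ref{thm:embed}(c) and let $\eta\to0$ slowly.

For (c), minimize the strictly convex function $v$ over $\{w\in\mathbb R^L:s=1,\ h\leq1\}$. Slater's condition holds because $\Gamma>1$. At the unique minimizer, $\nabla(v+\kappa h)$ is a multiple of $(\delta_\ell)$ for some $\kappa\geq0$. Taking the inner product with $w$ shows that the multiple is positive. By \eqref{dual} this is \eqref{shrink}, which also implies $w\geq0$. The last assertion holds because $\wF$ is the unconstrained minimizer.
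\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}(a)]
By Jensen's inequality,
\[
\varphi(h/v)\leq v^{-1}\sum_\ell w_\ell^2d_\ell\varphi(x_\ell)\leq w_{\max}^2\log n/v\leq1/b_*=\varphi(1).
\]
If all $d_\ell\geq b_*\log n$, this applies to every $w$, so $r^2=v$ identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
(a) The ratio $G$ is an average of $\bar s/r$ and $r/\bar s$, with weights proportional to $1$ and $v/r^2\leq1$. By Theorem \ref{thm:embed}(a),
\[
\bar s(\hat w)/r(\hat w)\geq G(\hat w)\geq(1-o_p(1))\max_wG(w)\geq(1-o_p(1))(\Gamma^{1/2}+\Gamma^{-1/2})/2 .
\]

(b) A maximizer has $G>1$, so after rescaling to $s=1$ it has $r<1$. Replacing the coordinates of $w$ by their absolute values preserves $v$ and $h$ and does not decrease $s$. Hence the maximizer is a stationary point, on $\{w\in\mathbb R^L:s=1,\ r<1\}$, of
\[
\Phi(v,h)=\frac{r+v/r}{1+v}.
\]
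This function is continuously differentiable, with
\[
\partial_v\Phi=\frac{1/r-r}{(1+v)^2}>0,\qquad \kappa(v,h)\equiv\frac{\partial_h\Phi}{\partial_v\Phi}=\frac{(h-v)_+(1+v)}{2h(1-h)}.
\]
So stationarity means \eqref{shrink} with this $\kappa$. Equivalently, the point minimizes the strictly convex function $v+\kappa h$ on $\{s=1\}$, with $\kappa$ held fixed.

Suppose two stationary points have multipliers $\kappa<\kappa'$. Comparing the two minimizations gives $v\leq v'$ and $h\geq h'$. But $\kappa(v,h)$ is nonincreasing in $v$ and nondecreasing in $h$ on $(0,1)^2$, a contradiction. Equal multipliers give equal points. So the stationary point is unique.

If $h(\wF)\leq v(\wF)$, then $\wF$ has $r<1$ and is stationary with $\kappa=0$. If the nonzero $\gamma_\ell$ are equal, then \eqref{shrink} forces $w=\wF$, since its left side is strictly increasing in $w_\ell$. In all other cases $\wF$ cannot solve \eqref{shrink} with the required $\kappa>0$.
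\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}\label{sec:pf4}

Weights now lie in $\W$, where $s$ and $\mu-s$ are uniformly of order $\log n$. W.h.p.\ all degrees are $O(\log n)$, and Lemma \ref{lem:norm} for single layers gives $\sup_w\|H^w\|\leq C\sqrt{\log n}$. We work on this event.

\emph{Part (a).} By the Weyl and Davis--Kahan inequalities, $\lambda_1\sim\mu$, $\lambda_j\sim s$ for $2\leq j\leq K$, and $\|U\mathcal O-V\|_F\to0$ for an orthogonal $\mathcal O$ with diagonal blocks of sizes $1$ and $K-1$. All of this is uniform in $w$. The optimal $k$-means cost for the rows of $\sqrt nU\mathcal O$ is thus $o(n)$. Hence the centers converge to the points $(1,\sqrt K\nu_k^T)$, and $o(n)$ nodes are mis-clustered, uniformly in $w$.

The eigenvalue equation reads $u_j=(I-H/\lambda_j)^{-1}V\Theta V^Tu_j/\lambda_j$, and $V\Theta V^Tu_j$ is constant on communities. Lemma \ref{lem:entry} below gives, entrywise,
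\[
\sqrt nU\mathcal O=\sqrt n\,(Au_*/\mu,\ AZ/s)+o_p(1),
\]
and the entries on the right are bounded. So node $i$ receives a label $k$ that maximizes $\sum_{j\in C_k}A_{ij}$ up to $o_p(\log n)$, uniformly in $i$. Replacing the weights by their deterministic limit $w$ also changes these sums by $o_p(\log n)$.

For $k\neq c_i$, put $\Delta_{ik}=\sum_{j\in C_{c_i}}A^w_{ij}-\sum_{j\in C_k}A^w_{ij}$. For every real $t$,
\[
\frac{\log Ee^{-t\Delta_{ik}}}{\log n}\to-\frac1K\sum_\ell\big\{\bar p_\ell(1-e^{-tw_\ell})+\bar q_\ell(1-e^{tw_\ell})\big\}.
\]
By the G\"artner--Ellis theorem, $\pr(\Delta_{ik}\leq x\log n)=n^{-I_x+o(1)}$ for $x$ near zero. The rate function is finite and convex, so $I_x\to I(w)$ as $x\to0$. Markov's inequality with small $x>0$ gives both upper bounds on the error.

For the lower bound, fix a set $J$ of $\lceil n/\log^2n\rceil$ nodes. By Chernoff's bound, w.h.p.\ every node has $o(\log n)$ neighbors in $J$. After the terms with $j\in J$ are removed, the variables $\Delta_{ik}$ are independent over $i\in J$ and have the same tail asymptotics. If $I(w)<1$, taking small $x<0$ yields $n^{1-I_x+o_p(1)}$ mis-clustered nodes. This proves (a).

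\emph{Part (b).} Since degrees are $O(\log n)$, any labeling with $o(n)$ errors gives estimates of $p_\ell$ and $q_\ell$ with relative error $o_p(1)$. By the uniformity above, this covers the initialization and every iteration of ISC.

Put $a_\ell=\bar p_\ell/\bar q_\ell$, and let $\pi_\ell$ be the share of layer $\ell$ in $I^*$. The ratios $a_\ell>1$ and the positive shares can be prescribed freely. From \eqref{exponent},
\[
\frac{I(\wF)}{I^*}=\max_{t\geq0}\sum_\ell\pi_\ell R_t(a_\ell),\qquad R_t(a)=\frac{(1-e^{-t\gamma})(a-e^{t\gamma})}{(\sqrt a-1)^2},\qquad \gamma=\frac{a-1}{a+K-1}.
\]
Each $R_t(a)$ is concave in $t$.

Let $K=2$. Then
\[
R_t=\frac{1-\cosh(t\gamma)+\gamma\sinh(t\gamma)}{1-\sqrt{1-\gamma^2}}=\frac{\sum_{k\geq1}f_k\gamma^{2k}}{\sum_{k\geq1}g_k\gamma^{2k}},\qquad f_k=\frac{t^{2k-1}(2k-t)}{(2k)!},
\]
where $g_1=1/2$ and $g_{k+1}/g_k=(2k-1)/(2k+2)$. The limits of $R_t$ at $\gamma=0$ and $\gamma=1$ are $2t-t^2$ and $1-e^{-t}$. At $t=t_0$ both equal $\alpha\equiv1-e^{-t_0}$. Hence $f_1=\alpha g_1$ and $\sum_{k\geq2}(f_k-\alpha g_k)=0$.

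For $k\geq2$ we have $f_{k+1}/f_k\leq8/30<1/2\leq g_{k+1}/g_k$. So the differences $f_k-\alpha g_k$, $k\geq2$, change sign once, from positive to negative, say after $k_0$. It follows that
\[
\sum_k(f_k-\alpha g_k)\gamma^{2k}\geq\gamma^{2k_0}\sum_k(f_k-\alpha g_k)=0 .
\]
Thus $R_{t_0}\geq\alpha$ for all $\gamma\in(0,1)$, and $\alpha_2\geq\alpha$.

Conversely, take two layers with $\gamma_1\to0$, $\gamma_2\to1$ and $\pi_1=(t_0-1)/(t_0+1)$. The objective converges to the strictly concave function $\pi_1(2t-t^2)+\pi_2(1-e^{-t})$, whose derivative vanishes at $t_0$. By concavity, the maxima converge to $\alpha$. So $\alpha_2=\alpha$.

Now let $K\to\infty$. Take $t=\log K-\log\log K$ and put $x=a-1$, so that $\gamma=x/(x+K)$. Convexity gives $e^{t\gamma}-1\leq\gamma e^t\leq x/\log K$. Also $1-e^{-t\gamma}\geq t\gamma/(1+t\gamma)$ and $(\sqrt a+1)^2\geq4+x$. Hence, for every $a>1$,
\[
R_t(a)\geq\Big(1-\frac1{\log K}\Big)\frac{t(4+x)}{K+(t+1)x}\geq\Big(1-\frac1{\log K}\Big)\min\Big\{\frac{4t}K,\frac t{t+1}\Big\}=(4-o(1))\frac{\log K}K .
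\]
For the converse, take $a_1=1+1/K$, $a_2=K\log K$ and $\pi_2=1/K$. The tangent at $t=0$ gives $R_t(a_1)\leq(4+o(1))t/K$. For large $K$ we have $R_t(a_2)\leq2-e^{t\gamma_2}/a_2$, and $\gamma_2\to1$. Therefore
\[
\frac{I(\wF)}{I^*}\leq\frac1K\max_{t\geq0}\Big\{(4+o(1))t+2-\frac{e^{t\gamma_2}}{K\log K}\Big\}=(4+o(1))\frac{\log K}K .
\]

\emph{Part (c).} The functions $s/\log n$, $v/\log n$ and $h/\log n$ converge uniformly on $\W$. Denote their limits by $s,v,h$. They have the original form, with $\log n$ replaced by one. By Theorem \ref{thm:embed}(a), the eigenratio divided by $\sqrt{\log n}$ converges uniformly in probability to $s/(r+v/r)$.

The proof of Theorem \ref{thm:ratio}(b) applies on all of $\{s=1\}$, with $\Phi=r+v/r$ and $\kappa=(h-v)_+/(2h)$. So the limit has a unique maximizer $\wE$, and $\hat w\to\wE$ in probability. It solves \eqref{shrink}, and it differs from $\wF$ exactly in the case stated in the theorem.

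Let $K=2$, and let $t$ attain $I(\wE)$. As a function of $y=tw_\ell$, the $\ell$th summand in \eqref{exponent} is strictly concave with maximum at $y=\operatorname{artanh}\gamma_\ell$. Consider the closed intervals with endpoints
\[
t\wE_\ell/\gamma_\ell\qquad\text{and}\qquad(\operatorname{artanh}\gamma_\ell)/\gamma_\ell .
\]
By \eqref{shrink}, the first endpoint is nonincreasing in $\gamma_\ell$. The second is increasing. So the intervals intersect pairwise and have a common point $t'$. For each $\ell$, the number $t'\gamma_\ell$ lies between $t\wE_\ell$ and the maximizer of its summand. Replacing $t\wE_\ell$ by $t'\gamma_\ell$ therefore decreases no summand, and it increases at least one unless $\wE=\wF$. This proves (c). \qed

The last lemma uses the leave-one-out argument of \citet{afwz}. We include the proof because we need uniformity in the weights.

\begin{lemma}\label{lem:entry}
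Under the scaling of Section \ref{sec:strong}, let $x$ be the indicator of a community. Uniformly over $w\in\W$ and $c\log n\leq\lambda\leq C\log n$,
\[
\|(I-H/\lambda)^{-1}x-x-Hx/\lambda\|_\infty=o_p(1).
\]
\end{lemma}

\begin{proof}
For a deterministic vector $a\neq0$ and $t>0$,
\[
\log Ee^{\pm t(Ha)_i}\leq Ct^2\|a\|^2e^{t\|a\|_\infty}\log n/n .
\]
Fix $\eta>0$ and take $1/t=\eta\|a\|_\infty+\|a\|/\sqrt n$. With probability at least $1-2n^{-L-2}$,
\begin{equation}\label{row}
|(Ha)_i|\leq\log n\,\big\{(L+2)\eta\|a\|_\infty+C_\eta\|a\|/\sqrt n\big\}.
\end{equation}

Put $y=(I-H/\lambda)^{-1}x$ and $B=1+\|y\|_\infty$. Let $H^{(i)}$ be $H$ with row and column $i$ set to zero. Define $y^{(i)}=(I-H^{(i)}/\lambda)^{-1}x$ if $\|H^{(i)}\|\leq\lambda/2$, and $y^{(i)}=x$ otherwise. This vector is independent of row $i$. By a union bound, w.h.p.\ \eqref{row} holds with $a=y^{(i)}-x$ for all $i$ and all points of a $1/n$-net for $(w,\lambda/\log n)$.

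On the event $\sup_w\|H^w\|\leq C\sqrt{\log n}$ we have $\|y^{(i)}-x\|\leq C\sqrt{n/\log n}$. Also $(I-H^{(i)}/\lambda)(y-y^{(i)})$ has $i$th entry $y_i-x_i$ and other entries $H_{ji}y_i/\lambda$. Hence $\|y-y^{(i)}\|\leq CB$ and $\|y^{(i)}-x\|_\infty\leq CB$. Therefore
\[
|(y-x-Hx/\lambda)_i|=\frac{|(H(y-x))_i|}{\lambda}\leq\frac{|(H(y^{(i)}-x))_i|+\|H\|\,\|y-y^{(i)}\|}{\lambda}\leq(C\eta+o(1))B .
\]
The degree bound gives $\|Hx\|_\infty\leq C\log n$. Taking $\eta$ small shows first that $B=O(1)$, and then that the claim holds on the net. Between neighboring points of the net, $y$ and $Hx/\lambda$ change by $O(n^{-1/2})$ in Euclidean norm. This completes the proof.
\end{proof}

\end{document}
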